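# On the Variance of Neural Network Training with respect to Many Classes and a Single Test Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Retraining a neural network with a new seed changes its test error. Jordan (2024) used ensemble calibration to derive a formula for the resulting variance with two classes, and a lower bound with $k$ classes. Both hold only on average over test-sets. We strengthen these results in four ways. (1) We prove an exact formula for every $k$, under a weaker calibration assumption. Its one new term is the probability that three runs predict three different classes. (2) With no further assumption, a constant fraction of this variance is present on nearly every large test-set. (3) If errors are weakly correlated in pairs, we determine the whole distribution of error on a single test-set: it is the distribution-wise error plus an independent Gaussian of explicit variance. (4) We prove a converse, which gives the exact order of this approximation when the distribution-wise variance vanishes.

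## 1 Introduction

A benchmark score depends on the random seed, so comparing two training configurations requires knowing how far the seed can move it. Measuring this directly takes many runs.

Jordan (2024) showed that calibration offers a shortcut. Let $\varepsilon$ be the mean error rate, $\sigma^2$ the variance between runs of the error on the test-distribution, and $V$ the variance between runs on $n$ test examples, averaged over test-sets. For class-wise calibrated trainings, Theorems 3 and 4 of that work state that

$$V=\frac{\varepsilon}{2n}+\Big(1-\frac1n\Big)\sigma^2\quad\text{for two classes},\qquad V\ge\frac{\varepsilon}{nk}\quad\text{for $k$ classes}.$$

The second result can be far from the measured value. For the ImageNet trainings in that work, it gives a standard deviation of at least 0.008%, against an observed 0.118%. Moreover, a benchmark has only one test-set, and neither result describes it. This leaves three questions.

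1. Is there an exact formula for more than two classes?
2. Does it describe an individual test-set?
3. Can we predict the shape of the error distribution, as well as its variance?

We answer them as follows.

- For every $k$, the formula holds with $\varepsilon$ replaced by $\varepsilon-\tau$, where $\tau$ is the rate at which three runs all disagree. We also find every possible value of the new term. (Section 3.1)
- An individual test-set rarely has much less variance than the formula predicts. (Section 3.2)
- The variance on an individual test-set concentrates at the predicted value when a mean squared covariance between errors is small. This covariance can be bounded without labels. (Section 3.3)
- Under a closely related condition, the variance formula extends to a statement about distributions, with an explicit rate and a converse. (Section 3.4)

Our results are theoretical. We do not prove that any particular training is calibrated, and $\sigma^2$ remains in the formula.

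### 1.1 Related work

The closest work is Jordan (2024), and we know of no later improvement to its variance theorems. It builds on Jiang et al. (2022), who proved that calibration makes the mean error equal to the mean disagreement between two runs. We use their class-aggregated calibration, in the form given by Kirsch and Gal (2022).

Knopov and Shvai (2026) emphasize that comparisons on a shared benchmark depend on the variance conditional on that test-set, and they use a normal approximation to choose the number of runs. Coakley and Gundersen (2026) test normality across seeds empirically. We give conditions under which it provably holds.

Our Gaussian approximation is related to the theorems of Sudakov (1978) and Diaconis and Freedman (1984) on typical projections of high-dimensional vectors. Bobkov, Chistyakov and Götze (2018, 2023) obtained rates and two-sided bounds for uniformly random directions. We borrow their use of characteristic functions of two independent copies. Here a sampled test-set takes the place of the direction, and the limit contains a shift that can be correlated with the errors. We also use the decomposition of Hoeffding (1948), and a symmetrization argument of Bollobás (1976).

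## 2 Setup

**Notation.** Examples $z=(x,y)$ are drawn from a distribution $\mathcal D$ with $k\ge2$ classes. The test-set $S=(z_1,\dots,z_n)$ is IID, with $n\ge2$. Independent runs of a training algorithm $\mathcal A$ produce classifiers $h,h',h''$, independent of $S$. All maps are jointly measurable. We write

$$\mathrm{err}_z(h)=1\{h(x)\ne y\},\qquad \mathrm{err}(h)=\mathbb E_z\,\mathrm{err}_z(h),\qquad \mathrm{err}_S(h)=\frac1n\sum_i\mathrm{err}_{z_i}(h).$$

The mean and variance of $\mathrm{err}(h)$ are $\varepsilon$ and $\sigma^2$. We set

$$V_S=\mathrm{Var}_h(\mathrm{err}_S(h)),\qquad V=\mathbb E_SV_S,\qquad v=\mathbb E_z\mathrm{Var}_h(\mathrm{err}_z(h))\le\tfrac14,\qquad N=nv.$$

Expanding the variance of a sum gives the identity (Jordan, 2024, Lemma 2)

$$V=v/n+(1-1/n)\sigma^2.\tag{1}$$

From Section 3.2 on we assume $v>0$. The letters $C,c$ denote positive absolute constants whose values may change.

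**Calibration.** Let $q_j(x)=P_h(h(x)=j)$. Let $\mu_{\rm true}$ be the law of $q_y(x)$, and let $\mu_{\rm pred}$ be the law of $q_{h(x)}(x)$.

**Definition 1.** The algorithm is **calibrated** if $\mu_{\rm true}=\mu_{\rm pred}$.

This is class-aggregated calibration. It follows from class-wise calibration, which requires $P(y=j\mid q_j(x))=q_j(x)$ for each $j$. Indeed, that condition gives $\mathbb Ef(q_y)=\sum_j\mathbb E[q_jf(q_j)]=\mathbb Ef(q_{h(x)})$ for all bounded $f$.

## 3 The structure of test-set error

### 3.1 Three runs determine the formula

Let $\tau$ be the probability that $h(x),h'(x),h''(x)$ are all different.

**Theorem 1.** *For every calibrated algorithm and every number of classes, $v=(\varepsilon-\tau)/2$, and so*

$$V=\frac{\varepsilon-\tau}{2n}+\Big(1-\frac1n\Big)\sigma^2.\tag{2}$$

*Moreover, $v$ is one third of the probability that three runs split two against one. Without calibration, the two sides of (2) differ by at most $\frac{9}{16n}d_{\rm TV}(\mu_{\rm true},\mu_{\rm pred})$.*

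With two classes $\tau=0$, which recovers the binary formula. With any number of classes, three runs on unlabeled inputs give an unbiased estimate of $v$. The next theorem shows that the error rate alone cannot determine it.

**Theorem 2.** *The pairs $(\varepsilon,v)$ attained by calibrated $k$-class algorithms, over all test-distributions, form exactly the convex hull of*

$$\Big(\frac{j-1}{j},\ \frac{j-1}{j^2}\Big),\qquad j=1,\dots,k.$$

*Each pair is attained by a class-wise calibrated algorithm with $\sigma=0$.*

In particular $\varepsilon/k\le v\le\varepsilon/2$, and for $\varepsilon\le1/2$ every value in this interval occurs. The left inequality recovers the earlier lower bound. The right one shows that the binary formula is an upper bound for every $k$.

### 3.2 Variance is unavoidable on almost every test-set

A large average could in principle be due to a few unusual test-sets. This does not happen.

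**Theorem 3.** *For every algorithm and every $\lambda\ge0$,*

$$P_S\big(V_S\le\lambda^2V\big)\le C\Big(\lambda+\frac{1}{n\sqrt V}\Big).$$

For calibrated algorithms, $n^2V\ge n(\varepsilon-\tau)/2\ge n\varepsilon/k$. Hence the lower bound of Jordan (2024) holds on individual test-sets, up to a factor $\lambda^2$, with probability at least $1-C(\lambda+\sqrt{k/(n\varepsilon)})$.

Both terms in Theorem 3 are needed. Take two classes, uniform labels, and an algorithm that outputs one of the two constant classifiers at random. It is class-wise calibrated, with $\sigma=0$ and $V=1/(4n)$. If $\bar y$ is the fraction of the first class in $S$, then $V_S=(\bar y-1/2)^2$. Thus $V_S/V$ converges in law to $\chi^2_1$, and for even $n$ it is zero with probability of order $n^{-1/2}$.

### 3.3 When does the formula hold on a single test-set?

The last example shows that calibration alone does not make $V_S$ close to $V$. We need a measure of dependence between errors.

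**Definition 2.** The **error correlation** $\kappa\in[0,1]$ is given by

$$\kappa^2=v^{-2}\,\mathbb E_{z,z'}\big[\mathrm{Cov}_h(\mathrm{err}_z(h),\mathrm{err}_{z'}(h))^2\big].$$

The **flip rate** of two runs is $\mathrm{flip}(h,h')=P_z(\mathrm{err}_z(h)\ne\mathrm{err}_z(h'))$. We write $\omega$ for its standard deviation over pairs of runs, divided by its mean.

Let $\rho$ be the standard deviation of the disagreement rate $P_x(h(x)\ne h'(x))$ over pairs of runs. This quantity does not involve labels. Lemma 1 in the appendix shows that

$$\kappa\le\omega,\qquad \kappa+\omega^2\le\kappa/v,\qquad \sigma^2\le\kappa v\le\rho.\tag{3}$$

For fixed $v$, a stable disagreement rate therefore makes both $\kappa$ and $\omega$ small. We put $\alpha=\min(1,n\sigma^2/v)$, which compares the two terms of (1).

**Theorem 4.** *For every algorithm,*

$$\mathbb E_S(V_S/V-1)^2\le2\kappa^2+8\alpha\kappa+2/N.$$

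*If $\sigma=0$, the left side is also at least $2(1-1/n)\kappa^2$.*

So when $\sigma=0$ and $N$ is large, the root mean square relative error of (2) on a single test-set is $\sqrt2\,\kappa+O(N^{-1/2})$.

### 3.4 The noise added by a test-set is Gaussian

Equation (2) writes the variance as a sum of two terms. We now prove the corresponding statement for distributions. Let $G$ be a standard normal variable independent of $h$, and define

$$F_S(t)=P_h\Big(\mathrm{err}_S(h)-\mathbb E_{h'}\mathrm{err}_S(h')\le t\sqrt{v/n}\Big),$$

$$F(t)=P_{h,G}\Big(\mathrm{err}(h)-\varepsilon+\sqrt{v/n}\,G\le t\sqrt{v/n}\Big).$$

The function $F_S$ describes retraining with the test-set held fixed. We measure its distance from $F$ by

$$\Delta_2=\Big(\mathbb E_S\int_{\mathbb R}(F_S-F)^2\,dt\Big)^{1/2},\qquad \Delta_\infty=\mathbb E_S\sup_t|F_S(t)-F(t)|.$$

**Theorem 5.** *Let $\eta=\kappa+\omega^2$ and $\delta=\eta+\sqrt{\alpha\eta}+N^{-1/2}$. For every algorithm,*

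$$\Delta_2\le C\delta,\qquad \Delta_\infty\le C\big(\delta+\kappa\log(e/\kappa)\big).$$

Combine this with Theorem 1. For a calibrated algorithm with small $\omega$ and large $n(\varepsilon-\tau)$, on most test-sets,

$$\mathrm{err}_S(h)\ \text{ is close in law to }\ c_S+\mathrm{err}(h)+\sqrt{\frac{\varepsilon-\tau}{2n}}\;G,$$

where $c_S=\mathbb E_h\mathrm{err}_S(h)-\varepsilon$ does not depend on the seed. No restriction on $k$ or $\sigma$ is needed. If $\alpha$ is also small, then $F$ is close to the standard normal distribution function.

The theorem has a converse.

**Theorem 6.** *Suppose $N\ge1$ and $|\mathrm{err}(h)-\varepsilon|\le B\sqrt{v/n}$ almost surely. Then*

$$\Delta_2\ge c_{B,v}\big(\kappa+N^{-1/2}\big),$$

*where $c_{B,v}>0$ depends only on $B$ and a lower bound for $v$.*

Consider any sequence of algorithms with $n\to\infty$, $B$ bounded, and $v$ bounded away from zero. By (3), we have $\Delta_2\to0$ if and only if $\omega\to0$. When $\sigma=0$, the two bounds match for each algorithm: $\Delta_2\asymp\kappa+n^{-1/2}$.

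Jordan (2024) models errors as independent coin flips, on the basis of their pairwise independence. On a particular test-set, pairwise independence is not enough. Let $x$ be uniform on $\mathbb F_2^d\setminus\{0\}$, let $y$ be an independent fair bit, and let $h(x)=\langle b,x\rangle$ with $b$ uniform. On the test-set that lists each input once with label $0$, errors are pairwise independent, yet the error rate takes only two values.

Sampling the test-set removes this problem. The same algorithm has $v=1/4$, $\sigma=0$ and $\kappa^2=1/(2^d-1)$. Its error on a typical test-set is therefore Gaussian up to $\Delta_2\asymp2^{-d/2}+n^{-1/2}$, although only $d$ random bits generate all $n$ errors.

## 4 Discussion

Under calibration, disagreement between two runs gives the mean error. We have shown that disagreement among three runs gives the variance added by a finite test-set. If disagreement is also stable across pairs of runs, that added noise is Gaussian on nearly every large test-set.

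The term $\sigma^2$ cannot be determined from predictions alone. Let $x$ and $b$ be independent uniform signs, and let $h(x)=bx$. The labels $y=x$ give $\sigma^2=1/4$, while independent uniform labels give $\sigma^2=0$. Both problems are class-wise calibrated.

We have not shown that the logarithm or the term $\sqrt{\alpha\eta}$ in Theorem 5 is necessary. Measuring $\tau$, $\kappa$ and $\omega$ for standard trainings is also left to future work.

## A Proofs

Put $p_z=\mathbb E_h\mathrm{err}_z(h)$, and define

$$\xi_z(h)=\mathrm{err}_z(h)-p_z,\qquad m(h)=\mathrm{err}(h)-\varepsilon,\qquad \zeta_z(h)=\xi_z(h)-m(h).$$

Then $|\xi|\le1$ and $|\zeta|\le2$, and $\zeta$ has mean zero in each of $z$ and $h$. We use the kernels

$$K(z,z')=\mathbb E_h[\xi_z\xi_{z'}],\qquad r(h,h')=v^{-1}\mathbb E_z[\xi_z(h)\xi_z(h')].$$

Define $K_0$ and $r_0$ in the same way from $\zeta$. By Fubini's theorem, $\mathbb Er^2=\kappa^2$ and $\kappa_0^2:=\mathbb Er_0^2=\mathbb EK_0^2/v^2$. Finally, put

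$$\beta(h)=r(h,h),\qquad s^2(h)=r_0(h,h)=\beta-m^2/v,\qquad g(z)=\mathbb E_h[m\zeta_z].$$

Note that $\mathbb E\beta=1$. For complex $W$, we write $\mathrm{Var}\,W=\mathbb E|W-\mathbb EW|^2$.

**Lemma 1.**

*(a) $\kappa_0^2\le\kappa^2\le\kappa_0^2+2\sigma^2/v$.*

*(b) For every bounded complex $W(h)$, we have $\mathbb E_z|\mathbb E_h[W\zeta_z]|^2\le\kappa v\,\mathrm{Var}\,W$.*

*(c) $\omega^2=\kappa^2+\frac12\mathrm{Var}\,\beta$, and the inequalities (3) hold.*

*Proof.* (a) The decomposition $K(z,z')=K_0(z,z')+g(z)+g(z')+\sigma^2$ is orthogonal. Hence $\kappa^2v^2=\kappa_0^2v^2+2\mathbb Eg^2+\sigma^4$. Cauchy–Schwarz gives $\mathbb Eg^2\le\sigma^2(v-\sigma^2)$, and (a) follows. The same identity gives $\sigma^2\le\kappa v$.

(b) Since $\mathbb E_h\zeta_z=0$, we may center $W$. The left side is then $v\,\mathbb E[W(h)\overline{W(h')}r_0(h,h')]\le v\kappa_0\mathbb E|W|^2$.

(c) The flip rate equals $\mathbb E_z(\xi_z(h)-\xi_z(h'))^2$, so

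$$\mathrm{flip}(h,h')/v=\beta(h)+\beta(h')-2r(h,h').\tag{4}$$

The kernel $r$ has mean zero in each argument. The three terms are therefore uncorrelated, and (4) has mean $2$ and variance $2\mathrm{Var}\,\beta+4\kappa^2$. This proves the identity, and with it $\kappa\le\omega$.

Errors are binary, so $\xi_z^2=(1-2p_z)\xi_z+p_z(1-p_z)$. Thus

$$v^2\,\mathrm{Var}\,\beta=\mathbb E[(1-2p_z)(1-2p_{z'})K(z,z')]\le\kappa v.$$

Since $v\le1/4$, we obtain $\kappa+\omega^2\le2\kappa+\kappa/(2v)\le\kappa/v$.

For the last inequality, let $\Xi_{x,j}(h)=1\{h(x)=j\}-q_j(x)$ and $Q(h,h')=\mathbb E_x\sum_j\Xi_{x,j}(h)\Xi_{x,j}(h')$. The agreement rate is $Q$ plus a function of $h$ plus a function of $h'$, and $Q$ has mean zero in each argument. Hence

$$\rho^2\ge\mathbb EQ^2=\mathbb E_{x,x'}\sum_{j,j'}\big(\mathbb E_h[\Xi_{x,j}\Xi_{x',j'}]\big)^2\ge\mathbb EK^2=\kappa^2v^2.$$

The second inequality holds because the summand with $(j,j')=(y,y')$ is $K(z,z')^2$. ∎

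**Lemma 2.** *Let $Z$ be a sum of IID variables in $[-1,1]$, with $M=\mathbb EZ^2>0$. Then $P(|Z|\le\ell)\le C(\ell+1)/\sqrt M$ for all $\ell\ge0$.*

*Proof.* We may assume $\ell\le\sqrt M/4$. Let $\mu$ and $\varsigma^2$ be the mean and variance of $Z$. If $\varsigma=0$, the probability is zero. Otherwise, Nagaev's nonuniform Berry–Esseen inequality (Petrov, 1975, Chapter V) states that

$$|P(Z\le\mu+\varsigma x)-\Phi(x)|\le\frac{CL_3}{\varsigma^3(1+|x|)^3},$$

where $\Phi$ is the standard normal distribution function and $L_3$ is the sum of the third absolute central moments. Here $L_3\le2\varsigma^2$.

Let $d$ be the distance from $\mu$ to $[-\ell,\ell]$. Then

$$P(|Z|\le\ell)\le\frac{2\ell}{\varsigma}\Phi'(d/\varsigma)+\frac{C}{\varsigma+d}\le\frac{C(\ell+1)}{\varsigma+d}.$$

Finally, $\varsigma+d\ge\varsigma+|\mu|-\ell\ge\frac34\sqrt M$. ∎

For a frequency $t$, set $u=t/\sqrt N$ and

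$$Y_S(h)=N^{-1/2}\sum_i\zeta_{z_i}(h),\qquad \psi(h)=\mathbb E_ze^{iu\zeta_z(h)},\qquad f_z(h)=e^{iu\zeta_z(h)}-\psi(h).$$

For a pair of runs, set $\Psi=\psi(h)\overline{\psi(h')}$ and $\gamma=\mathbb E_z[f_z(h)\overline{f_z(h')}]$. Then $\Psi+\gamma=\mathbb E_ze^{iu(\zeta_z(h)-\zeta_z(h'))}$.

**Lemma 3.** *For bounded complex $w(h)$, the variable $U_S=\mathbb E_h[we^{itY_S}]$ has mean $\mathbb E_h[w\psi^n]$ and variance $\sum_{j=1}^nT_j$, where*

$$T_j=\binom nj\mathbb E_{z_1,\dots,z_j}\big|\mathbb E_h[w\psi^{n-j}f_{z_1}\cdots f_{z_j}]\big|^2=\binom nj\mathbb E_{h,h'}\big[w(h)\overline{w(h')}\,\Psi^{n-j}\gamma^j\big].$$

*Moreover, $f_z=iu\zeta_z+R_z$ with $\mathbb E_z|R_z|^2\le u^4vs^2$. For $|u|\le1/2$,*

$$n|\gamma|\le t^2s(h)s(h'),\qquad |n\gamma-t^2r_0|\le\tfrac52t^2|u|\,s(h)s(h').\tag{5}$$

*Proof.* Expand $e^{itY_S}=\prod_i(\psi+f_{z_i})$. Since $\mathbb E_zf_z=0$, terms indexed by different subsets of $\{1,\dots,n\}$ are orthogonal over $S$. This gives the mean and variance.

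The remainder $R_z$ is the centered version of $e^{iu\zeta_z}-1-iu\zeta_z$, which has modulus at most $u^2\zeta_z^2/2\le u^2|\zeta_z|$. Similarly, $\mathbb E_z|f_z|^2\le\mathbb E_z|e^{iu\zeta_z}-1|^2\le u^2vs^2$. Cauchy–Schwarz and $nu^2v=t^2$ give (5). ∎

### A.1 Theorem 1

Let $\theta(q)=(1-q)(1-2q)$. A run is correct on $(x,y)$ with probability $q_y(x)$. Therefore

$$\varepsilon=\int(1-q)\,d\mu_{\rm true},\qquad v=\int q(1-q)\,d\mu_{\rm true},\qquad \varepsilon-2v=\int\theta\,d\mu_{\rm true}.$$

Three runs all agree with probability $\int q^2\,d\mu_{\rm pred}$. They split two against one with probability $3\int q(1-q)\,d\mu_{\rm pred}$, which equals $3v$ under calibration. Subtracting both probabilities from one gives $\tau=\int\theta\,d\mu_{\rm pred}$. Thus, for every algorithm,

$$v-\frac{\varepsilon-\tau}{2}=\frac12\int\theta\,d(\mu_{\rm pred}-\mu_{\rm true}).$$

The right side vanishes under calibration. In general it has modulus at most $\frac9{16}d_{\rm TV}$, because $\theta$ takes values in $[-1/8,1]$. Substituting into (1) finishes the proof. ∎

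### A.2 Theorem 2

Let $e_2,e_3$ be the elementary symmetric polynomials in $q=(q_1,\dots,q_k)$. Calibration gives $\varepsilon=\int(1-q)\,d\mu_{\rm pred}=2\mathbb E_xe_2$, and $\tau=6\mathbb E_xe_3$ by definition. Hence $(\varepsilon,v)$ is the mean of $\Lambda(q(x))$, where $\Lambda=(2e_2,\,e_2-3e_3)$. The $j$th listed point is the value of $\Lambda$ at a vector uniform on $j$ classes.

Take any linear functional of $\Lambda$, and choose a maximizer on the simplex with smallest support. Suppose two positive coordinates $q_i,q_j$ differ. With their sum and all other coordinates fixed, the functional is affine in $q_iq_j$. If the slope is positive, equalizing the two coordinates increases the value. Otherwise, merging them reduces the support without decreasing the value. Both cases are contradictions. The maximizer is therefore uniform on its support, so the range of $\Lambda$ lies in the stated hull.

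Conversely, let $x$ have any distribution on $\{1,\dots,k\}$. Let $y$ and $h(x)$ be independent and uniform on $\{1,\dots,x\}$. Then $q_j(x)=P(y=j\mid x)$, so the algorithm is class-wise calibrated. Every run has error $\mathbb E[1-1/x]$, so $\sigma=0$. Varying the law of $x$ gives every convex combination of the listed points. ∎

### A.3 Theorem 3

Let $Z(h)=\sum_i\xi_{z_i}(h)$ and $M(h)=\mathbb E_SZ(h)^2$. Then $\mathbb E_hZ^2=n^2V_S$ and $\mathbb E_hM=n^2V$. Let $\nu$ be the law of $h$ reweighted by the density $M/(n^2V)$. It does not depend on $S$.

If $V_S\le\lambda^2V$, then $\mathbb E_\nu[Z^2/M]\le\lambda^2$. Markov's inequality then gives $\nu(|Z|\le2\lambda\sqrt M)\ge3/4$. Averaging over $S$ and applying Lemma 2 for each $h$, we get

$$\tfrac34P_S(V_S\le\lambda^2V)\le\mathbb E_\nu P_S\big(|Z|\le2\lambda\sqrt M\big)\le C\big(\lambda+\mathbb E_\nu M^{-1/2}\big).$$

By Jensen's inequality, $\mathbb E_\nu M^{-1/2}=\mathbb E_h\sqrt M/(n^2V)\le1/(n\sqrt V)$. ∎

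### A.4 Theorem 4

Expanding $V_S=\mathbb E_h(m+\frac1n\sum_i\zeta_{z_i})^2$ gives

$$V_S=\sigma^2+\frac1n\sum_i\Big(2g(z_i)+\frac{K_0(z_i,z_i)}n\Big)+\frac1{n^2}\sum_{i\ne j}K_0(z_i,z_j).$$

The kernel $K_0$ has mean zero in each argument, so

$$\mathrm{Var}_SV_S=\frac1n\mathrm{Var}_z\Big(2g(z)+\frac{K_0(z,z)}n\Big)+\frac{2(n-1)}{n^3}\kappa_0^2v^2.\tag{6}$$

Lemma 1(b) gives $\mathbb Eg^2\le\kappa v\sigma^2$. Also $K_0(z,z)=\mathrm{Var}_h(\mathrm{err}_z(h)-\mathrm{err}(h))\le1$, and its mean is at most $v$. Hence

$$\mathrm{Var}_SV_S\le8\kappa\sigma^2v/n+2v/n^3+2\kappa^2v^2/n^2.$$

Since $V\ge\max(v/n,\sigma^2)$, we have $\sigma^2v/(nV^2)\le\alpha$. Dividing by $V^2$ proves the upper bound. If $\sigma=0$, then $V=v/n$ and $\kappa_0=\kappa$, and the last term of (6) gives the lower bound. ∎

### A.5 Theorem 5

Put $a(h)=\sqrt{n/v}\,m(h)$. Then $F_S$ is the distribution function of $a+Y_S$, and $F$ is that of $a+G$. We always have $\Delta_\infty\le1$ and $\Delta_2^2\le\mathbb E_S\int|F_S-F|\le\mathbb E|Y_S-G|\le2$. So we may assume $\delta<1$, which implies $N\ge1$ and $n\ge4$. Below, we absorb powers of $|t|$ into $e^{-ct^2}$ by decreasing $c$.

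**Step 1: removing atypical runs.** Let

$$\Gamma=\{h:\ |\beta-1|\le\tfrac14,\ m^2/v\le\tfrac14\}.$$

On $\Gamma$ we have $1/2\le s^2\le5/4$. Lemma 1 gives $\mathrm{Var}\,\beta\le2\eta$ and $\mathbb Em^2/v\le\eta$. By Markov's inequality and Cauchy–Schwarz,

$$P(\Gamma^c)\le C\eta,\qquad \mathbb E[1_{\Gamma^c}|\beta-1|]\le C\eta.$$

Using $s^2=\beta-m^2/v$ and $\mathbb E\beta=1$, we deduce

$$\mathbb E[1_\Gamma(s^2-1)^2]\le C\eta,\qquad |\mathbb E[1_\Gamma(s^2-1)]|\le C\eta,\qquad \mathbb E[1_{\Gamma^c}(s+1)]\le C\eta.\tag{7}$$

The contribution of $\Gamma^c$ to $F_S-F$ has supremum norm at most $P(\Gamma^c)$. Its expected $L^1$ norm is at most $\mathbb E[1_{\Gamma^c}|Y_S-G|]\le C\eta$, by (7). It therefore adds at most $C\eta$ to each of $\Delta_2$ and $\Delta_\infty$.

It remains to compare the contributions of $\Gamma$. These are two measures of equal mass, with Fourier transforms

$$\varphi_S(t)=\mathbb E_h[we^{itY_S}],\qquad \varphi(t)=e^{-t^2/2}\,\mathbb E_hw,\qquad\text{where } w=1_\Gamma e^{ita}.$$

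In Steps 2–4 we assume $|t|\le\sqrt N/2$, so that $|u|\le1/2$.

**Step 2: the mean of $\varphi_S$.** If $X$ is centered, with $|X|\le2$ and variance $\varsigma^2$, Taylor's theorem gives

$$\big|\mathbb Ee^{iuX}-1+u^2\varsigma^2/2\big|\le|u|^3\varsigma^2/3,\qquad |\mathbb Ee^{iuX}|\le e^{-u^2\varsigma^2/3}.\tag{8}$$

On $\Gamma$, it follows that $|\psi|\le e^{-t^2/(6n)}$ and $|\psi-e^{-t^2s^2/(2n)}|\le C|t|^3/(n\sqrt N)$. Telescoping the difference of $n$th powers, and using $|1-\psi|\le t^2/n$, gives

$$|\psi^j-e^{-t^2s^2/2}|\le CN^{-1/2}t^2e^{-ct^2}\qquad\text{on $\Gamma$, for } j\in\{n-1,n\}.\tag{9}$$

Also on $\Gamma$,

$$e^{-t^2s^2/2}=e^{-t^2/2}\big(1-\tfrac{t^2}2(s^2-1)\big)+O\big(t^4e^{-t^2/4}(s^2-1)^2\big).$$

Since $\mathbb Ea^2=n\sigma^2/v$, we have

$$\mathbb E|e^{ita}-1|^2\le(4+t^2)\alpha.\tag{10}$$

By (7), (10) and Cauchy–Schwarz, $|\mathbb E[w(s^2-1)]|\le C\eta+C(1+|t|)\sqrt{\alpha\eta}$. Combining these estimates yields

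$$|\mathbb E_S\varphi_S-\varphi|=|\mathbb E_h[w(\psi^n-e^{-t^2/2})]|\le C\delta\,t^2e^{-ct^2}.$$

**Step 3: the first-order variance.** Let $W=w\psi^{n-1}$. From (7), (9), (10) and the bound on $P(\Gamma^c)$,

$$\mathrm{Var}\,W\le\mathbb E|W-e^{-t^2/2}|^2\le C(\eta+\alpha+1/N)e^{-ct^2}.$$

In the formula for $T_1$, write $f_z=iu\zeta_z+R_z$. Apply Lemma 1(b) to the first part and Minkowski's inequality to the second. This gives

$$\sqrt{T_1}\le|t|\sqrt{\kappa\,\mathrm{Var}\,W}+t^2N^{-1/2}\,\mathbb E[|W|s]\le C\delta|t|e^{-ct^2},$$

where we used $|W|\le1_\Gamma e^{-t^2/8}$ and $\kappa\le\min(\eta,1)$.

**Step 4: the remaining variance.** By Lemma 3,

$$\sum_{j\ge2}T_j\le\mathbb E_{h,h'}[1_{\Gamma\times\Gamma}|H|],\qquad H=(\Psi+\gamma)^n-\Psi^n-n\Psi^{n-1}\gamma.$$

Taylor's theorem along the segment from $\Psi$ to $\Psi+\gamma$ gives

$$|H|\le\tfrac12(n|\gamma|)^2\max(|\Psi|,|\Psi+\gamma|)^{n-2}.$$

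First consider pairs in $\Gamma\times\Gamma$ with $|r_0|\le1/4$. The variable $\zeta_z(h)-\zeta_z(h')$ is the centered version of $\mathrm{err}_z(h)-\mathrm{err}_z(h')$, so it is bounded by $2$. Its variance is $v(s^2(h)+s^2(h')-2r_0)\ge v/2$. By (8), both $|\Psi|$ and $|\Psi+\gamma|$ are at most $e^{-t^2/(6n)}$. Then (5) gives

$$|H|\le C(t^4r_0^2+t^6/N)e^{-t^2/12}.$$

These pairs contribute at most $C\delta^2t^2e^{-ct^2}$.

The other pairs in $\Gamma\times\Gamma$ have probability at most $16\kappa^2$. For them, (5) gives both $|H|\le Ct^4$ and $|H|\le2+Ct^2e^{-t^2/4}\le C$.

Together, Steps 2–4 show that

$$\mathbb E_S|\varphi_S(t)-\varphi(t)|^2\le C\delta^2t^2e^{-ct^2}+C\kappa^2\min(1,t^4)\qquad\text{for } |t|\le\sqrt N/2.\tag{11}$$

**Step 5: high frequencies.** Let $J=\mathrm{err}_z(h)-\mathrm{err}_z(h')\in\{-1,0,1\}$. For every $t$,

$$\mathbb E_S|\varphi_S(t)|^2\le\mathbb E_{h,h'}\big[1_{\Gamma\times\Gamma}|\mathbb E_ze^{iuJ}|^n\big].$$

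Pairs with $|r|>1/4$ have probability at most $16\kappa^2$. For the remaining pairs in $\Gamma\times\Gamma$, (4) gives $v\le\mathrm{flip}\le3v\le3/4$. Two independent copies of $J$ then differ by exactly one with probability $2\,\mathrm{flip}\,(1-\mathrm{flip})\ge v/2$. It follows that $|\mathbb E_ze^{iuJ}|^2\le1-\frac v2(1-\cos u)$, and so

$$\mathbb E_S|\varphi_S(t)|^2\le16\kappa^2+e^{-N(1-\cos u)/4}.$$

The exponential has integral at most $CN^{-1/2}$ over each period in $u$. We change variables, sum over periods with weight $u^{-2}$, and use $|\varphi(t)|\le e^{-t^2/2}$. The result is

$$\int_{|t|>\sqrt N/2}\mathbb E_S|\varphi_S-\varphi|^2\,\frac{dt}{t^2}\le C(\kappa^2+1/N).\tag{12}$$

**Step 6: inversion.** By Plancherel's theorem, the squared $L^2$ distance between the two distribution functions is $\frac1{2\pi}\int|\varphi_S-\varphi|^2t^{-2}\,dt$. Hence (11) and (12) give $\Delta_2\le C\delta$.

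The second measure has density at most one. Esseen's smoothing inequality (Petrov, 1975, Chapter V) therefore bounds the supremum distance, for any $L>0$, by

$$C\int_{-L}^L\frac{|\varphi_S(t)-\varphi(t)|}{|t|}\,dt+\frac CL.$$

Take $L=\min(\sqrt N/2,1/\kappa)$, average over $S$, and apply (11). This gives $\Delta_\infty\le C(\delta+\kappa\log(e/\kappa))$. ∎

### A.6 Theorem 6

The hypothesis says that $|a|\le B$. In this proof, constants $c$ may depend on $B$ and on a lower bound for $v$.

The function $F_S$ is constant between consecutive points of a lattice with spacing $N^{-1/2}$. At least $\sqrt N/2$ complete cells of this lattice lie in $[-1,1]$, where $F'\ge\Phi'(1+B)$. Each such cell contributes at least $\Phi'(1+B)^2N^{-3/2}/12$ to $\int(F_S-F)^2$. Thus

$$\Delta_2\ge cN^{-1/2}.\tag{13}$$

Next apply Lemma 3 with $w=e^{ita}$, so that $U_S$ is the characteristic function of $F_S$. Let $W=w\psi^{n-2}$, and take

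$$0<t\le t_0:=\min\Big(\frac1{8(1+B)},\ \frac{\sqrt v}2\Big).$$

Since $vs^2\le1$, we have $|\psi-1|\le u^2/2$. Hence $|W-1|\le tB+t^2/(2v)\le1/4$, and $\mathrm{Re}\,W(h)\overline{W(h')}\ge1/4$. It follows that

$$\mathbb E_{z,z'}\big|\mathbb E_h[W\zeta_z\zeta_{z'}]\big|^2=v^2\,\mathbb E\big[W(h)\overline{W(h')}\,r_0^2\big]\ge v^2\kappa_0^2/4.$$

By Lemma 3, the $L^2(\mathcal D^2)$ norm of $f_zf_{z'}+u^2\zeta_z\zeta_{z'}$ is at most $\frac52u^3vs^2$ for each $h$. Using $|W|\le1$, $\mathbb Es^2\le1$ and $\binom n2\ge n^2/4$, we obtain

$$\sqrt{T_2}\ge\frac n2u^2v\Big(\frac{\kappa_0}2-\frac52u\Big)_+\ge\frac{t^2}4\big(\kappa_0-N^{-1/2}\big)_+.$$

The mean squared distance of $U_S$ from any constant is at least $T_2$. Plancherel's theorem therefore gives

$$\Delta_2^2\ge\frac1{2\pi}\int_0^{t_0}\frac{T_2}{t^2}\,dt\ge c\big(\kappa_0-N^{-1/2}\big)_+^2.$$

Finally, Lemma 1(a) and $\sigma^2\le B^2v/n$ give $\kappa\le\kappa_0+\sqrt2\,BN^{-1/2}$. Combining the last two bounds with (13) proves the theorem. ∎
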